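# WHEN IS THE HESSIAN OF A LIPSCHITZ M-CONVEX FUNCTION A MEASURE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ is M-convex if $f-\langle p,\cdot\rangle$ is quasiconvex for every $p\in M$. We determine all sets $M\subset\mathbb R^n$, $n\ge2$, for which the distributional Hessian of every locally Lipschitz M-convex function is a measure. This always holds when $M$ is not contained in two intersecting lines. Otherwise it is decided by an explicit integral test, and we construct a counterexample whenever the test fails. The least number of perturbations that suffices is five in the plane and four in higher dimensions. For two copies of a closed set placed on two coordinate axes, the test becomes a log log condition.

**MSC 2020.** 26B25, 26B30, 52A41.

**Keywords.** M-convexity, quasiconvex function, linear perturbation, bounded Hessian, laminate.

## 1. INTRODUCTION

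Crouzeix [7] observed that a function is convex when all its linear perturbations are quasiconvex. Apetrii [2] studied what remains of convex analysis when only the perturbations from a given set $M$ are used. We settle this question, for locally Lipschitz functions, for one of the main regularity properties of convex functions: their second derivatives are measures.

Throughout, $n\ge2$, $\Omega\subset\mathbb R^n$ is open and convex, and $\mathbb R^n$ is identified with its dual. A function is *quasiconvex* if its sublevel sets are convex. Given a nonempty set $M\subset\mathbb R^n$, a function $f:\Omega\to\mathbb R$ is *M-convex* if $f-p:=f-\langle p,\cdot\rangle$ is quasiconvex for each $p\in M$.

We shall use the following facts. The first two are elementary (compare [2, Proposition 1]), and the third is due to Khanh and Lassonde [10].

**Proposition 1.** (i) *Replacing $M$ by its closure does not change the class of M-convex functions.*

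(ii) *M-convexity is preserved by adding constants, by suprema, by pointwise limits, and by the maps $f\mapsto\rho^{-1}f(x_0+\rho\,\cdot)$, $\rho>0$.*

(iii) *If $M$ contains a line, every M-convex function $f:\Omega\to\mathbb R$ is convex.*

By (i), we always assume that $M$ is closed. Two hypotheses on $M$ are central in [2]. Property (P) asks that for each $x\ne0$ there be $p_j\in M$ with $\langle p_j,x\rangle\searrow0$, and it yields semistrict quasiconvexity. Property (P\*) asks instead that $\langle p_j,x\rangle\to\infty$, and it yields radial continuity. We consider the property

(BH) for every $\Omega$ and every locally Lipschitz M-convex $f:\Omega\to\mathbb R$, the distribution $D^2f$ is a Radon measure.

The closest earlier results concern convexity along a *fixed* set of directions. The Hessian of a separately convex function need not be a measure. This phenomenon is related to Ornstein's $L^1$ non-inequality [12]; see Conti, Faraco and Maggi [5], Conti, Faraco, Maggi and Müller [6], and Kirchheim and Kristensen [11]. Cassese [4] has recently proved positive results for certain cones of directions. In our problem the Hessian is nonnegative on the hyperplanes $(\nabla f-p)^\perp$, which move with the gradient. The answer depends on how fast these hyperplanes can merge.

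**Definition 2.** A *cross* with *centre* $c$ is a set $(c+\mathbb Ru)\cup(c+\mathbb Rv)$, where $u,v$ are linearly independent. If it contains $M$, we call the ordered triple $(c,u,v)$ a *frame* of $M$ and put
$$A=\{t: c+tu\in M\},\qquad B=\{t: c+tv\in M\}.$$
For $0<|t|<1$ let
$$\begin{aligned}
d(t)&=\operatorname{dist}(t,A\cup\{0\}),\\
s(t)&=\max\{|\beta|:\beta\in B\cup\{0\},\ |\beta|\le|t|\},\\
S(t)&=\min\{|\beta|:\beta\in B\cup\{1\},\ |\beta|\ge|t|\}.
\end{aligned}$$
The frame is *admissible* if, for some $\Lambda\ge1$,
$$I(\Lambda):=\int_{W_\Lambda}\frac{S(t)}{|t|}\,dt<\infty,\qquad W_\Lambda:=\{0<|t|<1:\ d(t)>0,\ s(t)<e^{-\Lambda/d(t)}\}.$$

If $c$ is not an accumulation point of $M$, then for small $|t|$ we have $d(t)=|t|$, $s(t)=0$, and $S(t)$ is a positive constant. Hence
$$\text{the centre of an admissible frame is an accumulation point of }M.\tag{1}$$

**Theorem 3.** *A nonempty closed set $M\subset\mathbb R^n$, $n\ge2$, has property (BH) if and only if all its frames are admissible. In particular, (BH) holds if $M$ lies in no cross. When (BH) fails, there is a counterexample which is Lipschitz on all of $\mathbb R^n$.*

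For instance, a ball lies in no cross. So for $n\ge2$ the locally Lipschitz s-quasiconvex (robustly quasiconvex) functions of [13], [3] have measure Hessians.

**Corollary 4.** *A finite nonempty set has property (BH) if and only if it lies in no cross. The least cardinality of a set with property (BH) is $5$ for $n=2$ and $4$ for $n\ge3$.*

**Corollary 5.** *Let $T\subset\mathbb R$ be closed with $0\in T$, and put $m(t)=\max\{|z|:z\in T,\ |z|\le t\}$. The set $M_T=Te_1\cup Te_2$ has property (BH) if and only if*
$$\int_0^{1/e}\log\log\frac1{m(t)}\,dt<\infty.\tag{2}$$

**Example 6.** Let $n=2$, $\gamma>0$, and $t_{j+1}=\exp(-\exp(t_j^{-\gamma}))$ with $t_1>0$ small. Take
$$T=\{0\}\cup\{\pm t_j:j\ge1\}\cup\{t:|t|\ge1\}.$$
Condition (2) means $\sum t_j^{1-\gamma}<\infty$, so $M_T$ has property (BH) exactly when $\gamma<1$. In that case no finite subset of $M_T$ has it. For every $\gamma$ the set $M_T$ satisfies (P) and (P\*). Thus these two hypotheses of [2], even together, do not imply (BH). □

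## 2. SECOND DERIVATIVES OF M-CONVEX FUNCTIONS

Let $Q=(-1,1)^n$. Denote by $\mathcal F_L$ the class of $L$-Lipschitz M-convex functions on $Q$ which are semiconvex, that is, become convex on adding some multiple of $|x|^2$.

We use the classical theory of semiconvex functions (see [1], [8]). For $f\in\mathcal F_L$, almost every point is *regular*: $f$ has a second order Taylor expansion there, with gradient $a$ and Hessian $H$, and the gradient is differentiable relative to its domain, with derivative $H$. Moreover $D^2f=H\,dx+D_s^2f$, where $D^2_sf$ is a positive semidefinite measure.

In Sections 2 and 3, sets of integration consist of regular points. We write $H[\xi]=\langle H\xi,\xi\rangle$.

**Lemma 7.** *Suppose that for every $L$ we have $\int_Q|H|\le C(M,L)$ for all $f\in\mathcal F_L$. Then $|D^2f|(\frac12Q)\le C'(M,L)$ for every $L$-Lipschitz M-convex $f$ on $2Q$, and $M$ has property (BH).*

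*Proof.* For $x\in Q$ and $L\varepsilon<1$ put
$$f_\varepsilon(x)=\sup_{y\in2Q}\Big(f(y)-\frac{|x-y|^2}{\varepsilon}\Big)=\sup_{|z|\le L\varepsilon}\Big(f(x+z)-\frac{|z|^2}\varepsilon\Big).$$
The first expression is semiconvex. The second is $L$-Lipschitz and M-convex, and tends uniformly to $f$. Let $H$ be the pointwise Hessian of $f_\varepsilon$, and take $0\le\chi\in C_c^\infty(Q)$ equal to $1$ on $\frac12Q$. Then
$$\int\chi\,d(\operatorname{tr}D^2_sf_\varepsilon)=-\int\langle\nabla\chi,\nabla f_\varepsilon\rangle-\int\chi\operatorname{tr}H$$
is bounded in terms of $M$ and $L$. So is $|D^2f_\varepsilon|(\frac12Q)$, and we let $\varepsilon\to0$. Property (BH) follows by rescaling. □

Let $f\in\mathcal F_L$, $p\in M$ and $g=f-p$. At a regular point $x$, quasiconvexity gives
$$\langle a(x)-p,\,y-x\rangle>0\ \Longrightarrow\ g(y)>g(x).\tag{3}$$
If $a(x)\neq p$, then by continuity $x$ minimizes $g$ on $Q\cap\big(x+(a(x)-p)^\perp\big)$. Consequently
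$$H\ge0\ \text{ on }(a-p)^\perp\qquad(p\in M,\ p\ne a).\tag{4}$$

For $n=2$ we put, wherever the denominators do not vanish,
$$\sigma_p=-\frac{a_1-p_1}{a_2-p_2},\quad X_p=H[(1,\sigma_p)],\qquad \tau_p=-\frac{a_2-p_2}{a_1-p_1},\quad Y_p=H[(\tau_p,1)].$$
By (4), $X_p,Y_p\ge0$. We estimate their integrals by counting tangent lines to level curves, in the spirit of Crofton's formula.

**Lemma 8.** *Let $n=2$, $f\in\mathcal F_L$, $p\in M$, and let $\Theta\subset[-\theta,\theta]$ be a Borel set. Suppose that on a measurable set $E$ we have $0<|a_1-p_1|\le\rho$ and $\tau_p\in\Theta$, and that $x_1$ stays in an interval of length $w$. Then*
$$\int_EY_p\le\rho\,|\Theta|\,(w+2\theta).$$
*In particular the integral is at most $4\rho|\Theta|$ if $\theta\le1$. The same holds for $X_p$, with the coordinates exchanged.*

*Proof.* We may assume $Y_p>0$ on $E$. The map $\Phi(x)=(\tau_p,\ x_1-\tau_px_2)$ records the line $x+(a-p)^\perp$. Suppose $\Phi(x)=\Phi(y)$ with $x\neq y$. Then both points minimize $f-p$ on the same line. So $f-p$ is constant on $[x,y]$, contrary to $Y_p(x)>0$. Hence $\Phi$ is injective on $E$.

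The map $\Phi$ is differentiable relative to $E$, and
$$|\det D\Phi|=|\tau_p\,\partial_1\tau_p+\partial_2\tau_p|=\frac{Y_p}{|a_1-p_1|}.$$
Up to a null set, $E$ is a countable union of measurable sets on which $\Phi$ is Lipschitz, so the area formula applies [9, 3.1.8 and 3.2.3]. Finally, $\Phi(E)$ lies in the product of $\Theta$ and an interval of length $w+2\theta$. □

**Proposition 9.** *Let $K\subset\mathbb R^n$ be a compact set, no point of which is the centre of a cross containing $M$. Then $\int_{\{a\in K\}}|H|\le C(M,K)$ for all $f\in\mathcal F_L$.*

*Proof.* Let $p\in M$ and $b=a-p\neq0$. The trace of the restriction of $H$ to $b^\perp$ is
$$\operatorname{tr}_bH=\sum_{i<j}|b|^{-2}H[b_ie_j-b_je_i].$$
Restrict $f$ to a plane parallel to $e_i,e_j$. For this restriction, the $(i,j)$ term is zero, or at most $X_p$ with $|\sigma_p|\le1$, or at most $Y_p$ with $|\tau_p|\le1$. Lemma 8 and Fubini's theorem give
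$$\int_{\{0<|a-p|\le\rho\}}\operatorname{tr}_{a-p}H\le C_n\rho.\tag{5}$$

Let $a_0\in K$. By hypothesis there are $p^1,p^2,p^3\in M\setminus\{a_0\}$ for which the hyperplanes $(a_0-p^i)^\perp$ are distinct. A quadratic form vanishing on three distinct hyperplanes is zero. Hence $|H|$ is bounded by a constant times the sum of the norms of its three restrictions. By continuity the same is true, uniformly, for the hyperplanes $(a-p^i)^\perp$ with $a$ near $a_0$. For such $a$, (4) gives
$$|H|\le C\sum_i\operatorname{tr}_{a-p^i}H.$$
We conclude by (5) and the compactness of $K$. □

## 3. M-CONVEX FUNCTIONS WHEN M LIES IN A CROSS

Given a frame $(c,u,v)$, we write
$$\pi(x)=(\langle u,x\rangle,\langle v,x\rangle),\qquad M_0=(A\times\{0\})\cup(\{0\}\times B)\subset\mathbb R^2.$$

**Theorem 10.** *Suppose that $(c,u,v)$ and $(c,v,u)$ are admissible frames of $M$, and that each of $A$ and $B$ has at least two nonzero elements. Then $M$ has property (BH).*

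*Proof.* It suffices to verify the hypothesis of Lemma 7 for $M_0$. Indeed, let $f$ be M-convex and locally Lipschitz, and let $\iota$ be a linear right inverse of $\pi$. The functions $y\mapsto(f-c)(z+\iota y)$ are $M_0$-convex. The uniform bound in Lemma 7 and Fubini's theorem then show that $\partial_\xi^2f$ is a measure for $\xi$ in the range of $\iota$. Every $\xi\notin\ker\pi$ is obtained in this way, and the corresponding matrices $\xi\otimes\xi$ span the symmetric matrices.

So let $n=2$, $M=M_0$ and $f\in\mathcal F_L$. Fix $\Lambda$ with $I(\Lambda)<\infty$. Constants $C$ depend only on $M$, $L$ and $\Lambda$.

By (1), $M$ is infinite and $0\in M$. In any cross containing $M$, one line contains infinitely many points of $M$, so it is an axis. The other line then contains two points of the other axis. Thus $0$ is the only centre, and Proposition 9 controls the region where $a$ is away from $0$.

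Fix $\alpha_0\in A\setminus\{0\}$ and distinct $\beta_0,\beta_0'\in B\setminus\{0\}$. Let $r$ run over the powers of $2$ not exceeding $\frac1{100}\min\{1,|\alpha_0|,|\beta_0|,|\beta_0'|\}$, and put
$$E_r=\{r/2<a_1\le r,\ |a_2|\le a_1\}.$$
We have $H=0$ almost everywhere on $\{a=0\}$. The hypotheses are invariant under reflecting and exchanging the axes. It is therefore enough to bound $\sum_r\int_{E_r}|H|$.

Write $\sigma_*,X$ for $\sigma_p,X_p$ with $p=(0,\beta_0)$, and $\tau_*,Y$ for $\tau_p,Y_p$ with $p=(\alpha_0,0)$. On $E_r$,
$$|\sigma_*|\le\frac1{50},\qquad|\tau_*|\le\frac{2|a_2|}{|\alpha_0|}\le\frac{|a_2|}{50r}\le\frac1{50}.\tag{6}$$
Lemma 8 gives $\int_{\bigcup E_r}(X+Y)\le C$. It also gives
$$\int_EY\le C\eta\,(w+\eta)\tag{7}$$
if $E\subset E_r$, $|a_2|\le\eta$ on $E$, and $x_1$ stays in an interval of length $w$ on $E$.

Put $Z=(|H|-C_0(X+Y))_+$, where $C_0$ is a large absolute constant. We must show that $\sum_r\int_{E_r}Z\le C$.

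For pairwise independent $\xi_1,\xi_2,\xi_3\in\mathbb R^2$, Lagrange interpolation gives
$$H[\xi]=\sum_iH[\xi_i]\prod_{j\ne i}\frac{\det(\xi,\xi_j)}{\det(\xi_i,\xi_j)}.\tag{8}$$
Apply this to $(\tau_p,1),(\tau_*,1),(1,\sigma_*)$, and then to $(1,\sigma_p),(1,\sigma_q),(\tau_*,1)$. By (6), for $p,q\in M$,
$$Z\le C\,\frac{Y_p+Y}{|\tau_p-\tau_*|}\quad\text{if }|\tau_p|\le1,\tag{9}$$
$$Z\le C\,\frac{X_p+X_q}{|\sigma_p-\sigma_q|}\quad\text{if }|\sigma_p|,|\sigma_q|\le1.\tag{10}$$

*Step 1: the perturbation $p=0$.* On $E_r\cap\{\eta/2<|a_2|\le\eta\}$, where $\eta\le r$, we have $|\tau_0|\le\min\{1,2\eta/r\}$ and $|\tau_0-\tau_*|\ge\eta/(4r)$. By Lemma 8 and (7), the integral of $Y_0+Y$ over this set is at most $C\eta$. Using (9) and summing over dyadic $\eta$, we get
$$\int_{E_r\cap\{|a_2|\ge\delta\}}Z\le Cr\log(1/\delta)\qquad(0<\delta\le r).\tag{11}$$
For $\delta=r^2$ these bounds are summable in $r$. Almost everywhere on $E_r\cap\{a_2=0\}$ we have $H_{12}=H_{22}=0$, and so $Z=0$. It remains to treat
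$$E_r'=E_r\cap\{0<|a_2|<r^2\}.$$

*Step 2: scales met by $B$.* Suppose that $p=(0,\beta)\in M$ with $r/4\le|\beta|\le4r$. On $E_r'$ we have $\frac1{10}\le|\sigma_p|\le5$ and $|a_2-\beta|\le5r$. By (6) and (8), $Z\le CX_p$. Lemma 8 gives $\int_{E_r'}Z\le Cr$, which is summable.

From now on we consider only the other values of $r$. For these, $s(t)$ and $S(t)$ are constant on $[r/4,4r]$, with values $s<r/4$ and $S>4r$. Put
$$N=\log(1/s),\qquad\lambda=\Lambda/N,$$
with $\lambda=0$ if $s=0$. Then
$$W:=W_\Lambda\cap[r/4,4r]=\{t\in[r/4,4r]:d(t)>\lambda\}.$$

*Step 3: very small $a_2$.* If $s>0$, take $p=(0,\beta)\in M$ with $|\beta|=s$. On $E_r'\cap\{|a_2|\le s/2\}$ we have $|\tau_p|\le3s/r<1$ and $|\tau_p-\tau_*|\ge s/(4r)$. The integral of $Y_p+Y$ over this set is at most $Cs$. By (9), that of $Z$ is at most $Cr$. It remains to treat
$$E_r''=E_r'\cap\{|a_2|>s/2\}.$$

*Step 4: two distant points of $B$.* Let $E\subset E_r''$, and let $V\subset\mathbb R$ be a Borel set that contains $[a_1-|a_2|,a_1+|a_2|]$ at every point of $E$. We claim that
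$$\int_EZ\le C\,\frac Sr\,|V|.\tag{12}$$
If $S<1$, choose $\beta_1\in B$ with $|\beta_1|=S$. Otherwise let $\beta_1=\beta_0$. Let $\beta_2$ be whichever of $\beta_0,\beta_0'$ is farther from $\beta_1$. Then $|\beta_i|>4r$ and $|\beta_1-\beta_2|/|\beta_1\beta_2|\ge1/(CS)$.

For $p^i=(0,\beta_i)$ we have $\sigma_{p^i}=a_1/(\beta_i-a_2)$. Therefore
$$|\sigma_{p^i}|\le1,\qquad|\sigma_{p^1}-\sigma_{p^2}|\ge\frac r{CS},\qquad|\beta_i\sigma_{p^i}-a_1|=|a_2\sigma_{p^i}|\le|a_2|.$$
Lemma 8, with $\Theta=\beta_i^{-1}V\cap[-1,1]$ and $\rho=2|\beta_i|$, gives $\int_EX_{p^i}\le8|V|$. Now (10) proves (12).

*Step 5: the scales $r\le100\lambda$.* Here $s>0$. By (12) with $V=[0,2r]$, and by (11) with $\delta=s/2$,
$$\int_{E_r''}Z\le C\min\{S,rN\}.$$
For a fixed interval $(s,S)$, the sum of these bounds over dyadic $r\le100\Lambda/N$ is at most $CS\log(2/S)$. Different intervals $(s,S)$ are disjoint and satisfy $S>16s$. Their right endpoints thus decrease geometrically, and the total is finite.

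*Step 6: the scales $r>100\lambda$, near a gap of $A$.* On $E_r''$ put $\ell=\lambda+|a_2|$, so that $\lambda<\ell<r/50$. The intervals
$$[a_1-5\ell,\,a_1-\ell],\qquad[a_1+\ell,\,a_1+5\ell]\tag{13}$$
lie in $[0.4r,1.1r]$. Let $F_r$ be the part of $E_r''$ where both meet $A$.

At a point of $E''_r\setminus F_r$ one of them misses $A$, and its middle half lies in $W$. Hence $|W\cap[t-5\ell,t+5\ell]|\ge2\ell$ whenever $|t-a_1|\le|a_2|$. In (12) we may therefore take for $V$ the set where the Hardy–Littlewood maximal function of $\mathbf 1_W$ exceeds $1/6$. The maximal inequality gives $|V|\le C|W|$, so
$$\int_{E_r''\setminus F_r}Z\le C\int_{W_\Lambda\cap[r/4,4r]}\frac{S(t)}t\,dt.$$
The sum over $r$ is at most $CI(\Lambda)$.

*Step 7: the sets $F_r$.* At a point of $F_r$, choose $\alpha_\pm\in A$ in the two intervals (13). The slopes $\tau_\pm=a_2/(\alpha_\pm-a_1)$ have opposite signs, and
$$2|\tau_*|\le\frac{|a_2|}{5\ell}\le|\tau_\pm|\le1.$$
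Let $\xi=(1,\sigma_*)$ and $\zeta=(\tau_*,1)$. The vector $(\tau_\pm,1)$ is parallel to $\zeta+\kappa_\pm\xi$, where
$$\kappa_\pm=\frac{\tau_\pm-\tau_*}{1-\sigma_*\tau_\pm}.$$
These two numbers have opposite signs, and $|a_2|/(15\ell)\le|\kappa_\pm|\le3$. By (4),
$$Y+2\kappa_\pm\langle H\xi,\zeta\rangle+\kappa_\pm^2X\ge0.$$
It follows that $|\langle H\xi,\zeta\rangle|\le2X+8\ell Y/|a_2|$, and hence $Z\le C\lambda Y/|a_2|$.

Let $w_r$ be the diameter of the projection of $F_r$ on the $x_1$-axis. If $s=0$, then $Z=0$ on $F_r$. Otherwise $|a_2|$ runs through at most $CN$ dyadic ranges, and (7) gives
$$\int_{F_r}Z\le C\lambda N(w_r+r)=C\Lambda(w_r+r).$$

*Step 8: the projections hardly overlap.* It remains to prove that $\sum_rw_r\le C$. List the scales with $F_r\ne\emptyset$ as $r_1>r_2>\cdots$. For each $i$, the right-hand interval in (13) supplies a point $\alpha_i\in A\cap[r_i/2,\,1.1r_i]$.

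Let $x\in F_{r_i}$, $y\in F_{r_{i+4}}$ and $p=(\alpha_{i+2},0)$. Then
$$a_1(x)-p_1\ge r_i/5,\quad|a_2(x)|<r_i^2,\qquad p_1-a_1(y)\ge r_{i+4},\quad|a_2(y)|<r_{i+4}^2.$$
If $y_1-x_1>10r_i$, both $\langle a(x)-p,y-x\rangle$ and $\langle a(y)-p,x-y\rangle$ are positive. This contradicts (3). So, with $b_i=\sup\{x_1:x\in F_{r_i}\}$,
$$w_{r_i}\le b_i-b_{i+4}+10r_i.$$
The sum telescopes, and $|b_i|\le1$. If the list is finite, each of its last four terms is at most $2$. This completes the proof. □

## 4. M-CONVEX FUNCTIONS WHOSE HESSIAN IS NOT A MEASURE

We begin with a quantitative form of Ornstein's phenomenon. Its proof adapts the staircase laminates used in [5] and [6]. Subscripts on $\varphi$ denote partial derivatives.

**Lemma 11.** *Let $U\subset\mathbb R^2$ be bounded and open, and let $\mu_1,\mu_2,G,\varepsilon>0$. There is $\varphi\in C_c^\infty(U)$ such that*
$$\|\varphi\|_{C^1}<\varepsilon,\qquad\mu_i+\varphi_{ii}>\frac{\mu_i}G|\varphi_{12}|\quad(i=1,2),\qquad\int_U|\varphi_{12}|\ge\frac G2|U|.$$

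*Proof.* The substitution $y_i=\sqrt{\mu_i}\,x_i$, which replaces $G$ by $G/\sqrt{\mu_1\mu_2}$, reduces the lemma to $\mu_1=\mu_2=1$. Consider the open convex cone of symmetric matrices
$$\mathcal K=\{H:|H_{12}|<G\min(H_{11},H_{22})\}.$$
Let $\Gamma$ be the supremum of $\int|\varphi_{12}|$ over the test functions on the unit square for which $\mathrm{Id}+D^2\varphi\in\mathcal K$ everywhere. Since $\int\varphi_{11}=0$, we have $\Gamma\le G$.

Any bounded open set can be almost filled with finitely many small disjoint squares. Placing copies $\rho^2\varphi((x-z)/\rho)$ on them, we obtain mean values of $|\varphi_{12}|$ arbitrarily close to $\Gamma$, with arbitrarily small $C^1$ norm. It therefore suffices to prove $\Gamma=G$.

We use the standard splitting construction. Let $P=\vartheta P'+(1-\vartheta)P''$, where $0<\vartheta<1$, $P',P''\in\mathcal K$ and $P'-P''=\pm\xi\otimes\xi$. On a bounded open set take
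$$\varphi=\pm j^{-2}\chi(x)\Psi(j\langle\xi,x\rangle).$$
Here $0\le\chi\le1$ is a cutoff equal to $1$ on most of the set. The function $\Psi$ is smooth and $1$-periodic, $-\vartheta\le\Psi''\le1-\vartheta$, and $\Psi''$ equals $1-\vartheta$ and $-\vartheta$ on intervals of lengths close to $\vartheta$ and $1-\vartheta$. For large $j$, $P+D^2\varphi$ is within $O(1/j)$ of the segment $[P',P'']$, so it lies in $\mathcal K$. It equals $P'$ and $P''$ on open sets whose proportions are as close as we wish to $\vartheta$ and $1-\vartheta$.

Write $[\alpha;\beta]$ for the symmetric matrix with diagonal entries $\alpha$ and off-diagonal entries $\beta$. For $0<k<G$, the matrices
$$P_1=\frac{[1;-k]}{1+k},\quad P_0=[1+k;k],\quad P_2=\frac{1+2k}{1+k}[1;k],\quad P_3=(1+2k)\mathrm{Id}$$
belong to $\mathcal K$. The identity lies strictly between $P_1$ and $P_0$, in the rank-one direction $[1;1]$. The matrix $P_0$ lies strictly between $P_2$ and $P_3$, in the rank-one direction $[1;-1]$. Two splittings thus produce $P_1,P_2,P_3$ in proportions close to numbers $\vartheta_i>0$ with $\mathrm{Id}=\sum_{i=1}^3\vartheta_iP_i$.

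Put $q=(1+2k)\vartheta_3$. Comparing diagonal entries gives
$$\vartheta_1(P_1)_{11}+\vartheta_2(P_2)_{11}=1-q>0.$$
On the open set where the matrix equals $P_3$, add $1+2k$ times a nearly optimal test function. We obtain $\Gamma\ge k(1-q)+q\Gamma$. Hence $\Gamma\ge k$ for every $k<G$. □

**Theorem 12.** *If $M$ has a frame which is not admissible, there is a Lipschitz M-convex function on $\mathbb R^n$ whose Hessian is not a Radon measure.*

*Proof.* If $f$ is such a function for $M_0$, then $\langle c,x\rangle+f(\pi x)$ is one for $M$. So let $n=2$ and $M=M_0$.

*Step 1: choice of slopes.* For $t\in W_\Lambda$ put
$$J(t)=\Big[t-\frac{d(t)}{10},\,t+\frac{d(t)}{10}\Big],\qquad\omega(t)=\frac{S(t)d(t)}{|t|}.$$
Note that $d(t)\le|t|$ and $d(t)\le\omega(t)\le1$. For every $\Lambda\geq1$ and $0<\varepsilon\le1/2$, the integral of $S(t)/|t|$ over
$$\{t\in W_\Lambda:\ |t|<\varepsilon,\ S(t)\ge2|t|\}$$
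is infinite, since the integrand is bounded on the rest of $W_\Lambda$.

By Vitali's lemma, there are disjoint intervals $J(t)$, centred in this set, whose fivefold dilates cover it. For $z$ in the dilate of $J(t)$ we have $|t|/2\le|z|\le S(t)$, and so $S(z)\le S(t)$. The integral over the dilate is therefore at most $2\omega(t)$. Hence we can select finitely many of these intervals with $1\le\sum\omega(t)\le2$.

Do this successively for $\Lambda=1600\cdot2^i$, $i\ge0$, choosing $\varepsilon$ each time so small that the new intervals miss the earlier ones. We obtain points $t_k\in W_{\Lambda_k}$ with disjoint intervals $J_k=J(t_k)$. Write $d_k,s_k,S_k,\omega_k$ for the values at $t_k$, and put
$$w_k=\omega_k/\Lambda_k,\qquad N_k=\Lambda_k/d_k.$$
Then
$$\sum_k w_k<\infty,\qquad\sum_k\Lambda_kw_k=\infty,\qquad w_k\ge1/N_k,\qquad s_k<e^{-N_k}.\tag{14}$$

*Step 2: a convex function.* Define a convex $C^1$ function $\psi\ge0$ on $\mathbb R$ by
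$$\psi(0)=\psi'(0)=0,\qquad\psi''=\sum_k\frac{w_k}{d_k}\mathbf 1_{J_k}.$$
Its derivative is bounded, by (14). Let $h_k(z)=N_k^{-1}e^{N_k(z-1)}$ for $z\le1/2$, and continue $h_k$ along its tangent for $z>1/2$. On $(0,1/2)$ we have
$$s_k<h_k'\le e^{-N_k/2}\le\frac2{N_k}\le\frac{d_k}{800},\qquad0<h_k=\frac{h_k'}{N_k}\le\frac{w_kd_k}{800}.\tag{15}$$
Let $J_k'$ be the open middle half of $J_k$, and put
$$f_0(x)=\sup_k\,\sup_{t\in J_k'}\{tx_1-\psi(t)+h_k(x_2)\}.$$
This function is finite, convex and Lipschitz on $\mathbb R^2$. The open rectangles $R_k=\psi'(J_k')\times(0,1/2)$ are disjoint, have area $w_k/20$, and have bounded union.

Let $x\in R_k$, and write $x_1=\psi'(t_*)$ with $t_*\in J_k'$. The function $t\mapsto tx_1-\psi(t)$ is maximal at $t_*$. If $t\in J_i'$ with $i\ne k$, its value at $t$ is smaller by
$$\int_{t_*}^t(t-z)\psi''(z)\,dz\ge\frac{w_i}{2d_i}\Big(\frac{d_i}{20}\Big)^2=\frac{w_id_i}{800}\ge h_i(x_2).$$
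So the supremum defining $f_0(x)$ is attained at $(k,t_*)$. Hence $f_0$ is smooth on $R_k$, with
$$\nabla f_0=(t_*,\,h_k'(x_2)),\qquad D^2f_0=\operatorname{diag}\big(d_k/w_k,\ N_kh_k'(x_2)\big).$$

*Step 3: perturbation.* Cut $R_k$ by horizontal lines into finitely many open rectangles $U$, on each of which $h_k'\le2\eta$, where $\eta=\inf_Uh_k'$. By (15), $s_k\le\eta\le d_k/800$. Apply Lemma 11 on $U$ with
$$\mu_1=\frac{d_k}{w_k}=\frac{\Lambda_k|t_k|}{S_k},\qquad\mu_2=N_k\eta=\frac{\Lambda_k\eta}{d_k},\qquad G=\frac{\Lambda_k}{16},\qquad\varepsilon=\eta,$$
and call the resulting function $\varphi_U$. On $U$, the gradient $a$ and the Hessian $H$ of $f_0+\varphi_U$ satisfy
$$|a_1-t_k|\le d_k/10,\qquad|a_2|\le3\eta,\qquad H_{ii}>\mu_i|H_{12}|/G.$$
It follows that
$$H[(1,\sigma)]>0\ \text{ for }|\sigma|\le\frac{8|t_k|}{S_k},\qquad H[(\tau,1)]>0\ \text{ for }|\tau|\le\frac{8\eta}{d_k}.$$

Each $p\in M$ falls under one of two cases.

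- If $|p_2|\le s_k$, then $|a_2-p_2|\le4\eta$. Also $|a_1-p_1|\ge d_k/2$, because $p_1\in A\cup\{0\}$. So $|\tau_p|\le8\eta/d_k$.
- Otherwise $p_1=0$ and $|p_2|\ge S_k$. Then $|a_1|\le2|t_k|$ and $|a_2-p_2|\ge S_k/2$. So $|\sigma_p|\le4|t_k|/S_k$.

Thus, everywhere on $U$ and for every $p\in M$,
$$a\ne p\quad\text{and}\quad H[\xi]>0\ \text{ for }0\ne\xi\perp a-p.\tag{16}$$

*Step 4: conclusion.* Let $\tilde f$ be the sum of $f_0$ and finitely many of the $\varphi_U$. We claim that $\tilde f$ is M-convex. If not, there are $p\in M$ and a segment on which the maximum of $\tilde f-p$ exceeds both endpoint values. Let $z$ be the last point of the segment where this maximum is attained.

By (16), $z$ cannot lie in one of the chosen rectangles $U$. Hence $\tilde f=f_0$ near $z$. A convex function of one variable is constant near an interior maximum, and this contradicts the choice of $z$. The claim follows.

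The supports of the $\varphi_U$ are disjoint. So the finite sums are uniformly Lipschitz and converge pointwise to $f=f_0+\sum_U\varphi_U$, which is Lipschitz and M-convex. It is smooth on the bounded open set $\bigcup U$, and by (14),
$$\int_{\bigcup U}|\partial_1\partial_2f|\ge\sum_k\frac{\Lambda_k}{32}\cdot\frac{w_k}{20}=\infty.$$
Therefore $D^2f$ is not a Radon measure. □

## 5. THE SETS WITH PROPERTY (BH)

*Proof of Theorem 3.* Theorem 12 gives the necessity and the last assertion. Conversely, suppose that all frames of $M$ are admissible.

If there is no frame, apply Proposition 9 with $K=\{|a|\le L\}$, and then Lemma 7. If $M$ contains a line, apply Proposition 1(iii).

In the remaining case, take a frame $(c,u,v)$ and a point $c'\in(c+\mathbb Ru)\setminus M$. If $B$ had at most one nonzero element, $M$ would lie in a cross with centre $c'$, contrary to (1). So $B$ has at least two nonzero elements, and by symmetry so does $A$. Theorem 10 now applies. □

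*Proof of Corollary 4.* By (1), a finite set has no admissible frame. This gives the first assertion.

Any three points lie in a cross. So do any four points of the plane. This is clear if three of them are collinear. Otherwise the three ways of pairing them cannot all give parallel lines, since the diagonals of a parallelogram meet.

On the other hand, no cross contains five points of which no three are collinear, or four affinely independent points. □

*Proof of Corollary 5.* If $0$ is isolated in $T$, then $m=0$ near $0$, and both (2) and (BH) fail. Otherwise, by Theorems 10 and 12, (BH) is equivalent to the admissibility of the frame $(0,e_1,e_2)$. For this frame $A=B=T$.

Let $(s_j,S_j)$ be those components of $(0,1)\setminus\{|z|:z\in T\}$ for which $S_j\ge4s_j$, and put $N_j=\log(1/s_j)$. When $|t|$ lies in none of them, $S(t)\le4|t|$ and $m(|t|)\ge|t|/4$. Such $t$ make a finite contribution both to $I(\Lambda)$ and to (2). In particular, (2) is equivalent to $\sum_j S_j\log N_j<\infty$.

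If $t\in W_1$ and $s_j<|t|<S_j$, then $|t|\ge d(t)>1/N_j$. So the $j$-th interval contributes at most $2S_j\log N_j$ to $I(1)$. Thus (2) implies admissibility.

Conversely, let $\Lambda\ge1$ and $2\Lambda/N_j<t<S_j/2$. Since $s_j\le1/N_j$, we have $t>2s_j$. Hence $d(t)\ge t/2>\Lambda/N_j$, that is, $t\in W_\Lambda$. The $j$-th interval therefore contributes at least
$$S_j\log N_j-S_j\log(4\Lambda/S_j)$$
to $I(\Lambda)$. The subtracted terms are summable, because the $S_j$ decrease geometrically. So admissibility implies (2). □

**Remark 13.** For bounded $M$, local Lipschitz continuity in (BH) can never be weakened to continuity. Let $M\subset\{|p|\le R\}$ with $R>0$. On the ball $|x|<2$ put
$$f(x)=g(|x|),\qquad g(\rho)=5R\big(\rho+\sqrt[3]{\rho-1}\big).$$
For $\rho\ne1$ we have $g'\ge5R$ and $|g''|\le6g'^3/(5R)^2$. If $p\in M$, a unit vector $\xi\perp\nabla f-p$ has radial component of modulus at most $R/g'$. So, for $|x|\neq0,1$,
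$$D^2f[\xi]\ge\Big(\frac{12}{25}-\frac6{25}\Big)g'>0.$$
Hence $f-p$ has no local maximum along a line at such a point. It has none at the origin, which is a strict local minimum. It has none on the unit sphere either, where along every line one of the two one-sided directional derivatives is $+\infty$. Thus $f$ is continuous and M-convex. Its Hessian is not a measure, since $g''$ is not integrable near $1$. □
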